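# Variance Reduction with Rare Clusters: The Optimal Rate for Every Cluster Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Discover (Tondji et al., 2021) keeps one momentum buffer per data cluster to remove the between-cluster part of the gradient noise. Its convergence theorem caps the step size by the smallest cluster probability, so it degrades on long-tailed data and says nothing about infinitely many clusters. We remove this restriction and determine the optimal rate.

For every known distribution on countably many clusters and every batch size, we bound from above and below the number of streamed examples needed to minimize a smooth, strongly convex risk. The bounds involve two explicit effective numbers of clusters. Up to constant rescalings of their arguments, the bounds match within a logarithm. They match within absolute constants below an accuracy threshold that does not depend on the distribution. For probabilities $p_n\propto n^{-\alpha}$, between-cluster noise costs $\Theta(\epsilon^{-\alpha/(2\alpha-1)})$ examples, compared with the $O(1/\epsilon)$ bound for SGD. A variant with no per-cluster buffer loses only logarithmic factors.

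## 1 Introduction

Suppose that an example comes from cluster $n$ with a known probability $p_n>0$, and then follows an unknown law $\mathbb P_n$. Given a loss $\ell$, we seek
$$
\theta^*=\arg\min_{\theta\in\mathbb R^d}F(\theta),\qquad F=\sum_np_nF_n,\qquad F_n(\theta)=\mathbb E_{x\sim\mathbb P_n}\ell(x,\theta).
$$
Each round supplies $B$ fresh examples with their cluster labels. The learner does not choose the clusters. We write $\nu$ for the strong convexity constant, $\delta$ for the smoothness constant, and $\kappa=\delta/\nu$.

The gradient noise of SGD has an in-cluster part $\sigma_{in}^2$ and a between-cluster part $\sigma_{bet}^2$. COVER (Yuan et al., 2019) and its minibatch extension Discover (Tondji et al., 2021) cancel the second part with one control variate per cluster. Theorem 1 of Tondji et al. gives contraction by $1-\mu\nu$ per round, down to a noise floor, for step sizes
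$$
\mu\le\min\Big\{\frac{\nu B}{3\delta^2(B+5)},\ \frac{\alpha}{6\nu}\Big\},\qquad \alpha<p_{\min}=\min_np_n .
$$
Halving the transient term thus takes order $\kappa^2+1/p_{\min}$ rounds, whatever the batch size. One very rare cluster ruins the guarantee, even when it has almost no effect on $\theta^*$. Since classes, users and languages often have long-tailed frequencies, we ask how much rare clusters must cost.

**Our contributions are the following.**

- We give an accelerated method whose step size is not limited by $p_{\min}$ (Theorem 1). Even when it tracks every cluster, its halving time under the assumptions of Discover is $O(\sqrt\kappa+(\kappa^2+1/p_{\min})/B)$.
- We determine the minimax complexity for every cluster distribution (Theorem 2). This is the main result. The lower bounds cover all randomized streaming first-order algorithms.
- We show that the buffers can be replaced by scalar counters, at the price of a second gradient per example and logarithmic factors.

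Section 2 reviews earlier guarantees. Section 3 sets up the model, Section 4 gives the algorithms and theorems, and Section 5 works out examples. The proofs are in the appendix.

## 2 Variance Reduction for Clustered Data

The complexities below count the examples needed for $\mathbb E\|\theta-\theta^*\|^2\le\epsilon$. The number of clusters is $N$.

**COVER and Discover** work in our streaming model. The noise level in the theorem of Tondji et al. is defined by uncentered second moments, and equals $2(\sigma_{in}^2+\sigma_{bet}^2)$ in our notation. Our bounds use the centered in-cluster variance.

**Stochastic MISO** (Bietti and Mairal, 2017) needs $O((N+\kappa)\log(1/\epsilon)+\sigma_{in}^2/(\nu^2\epsilon))$ examples for equally likely clusters and convex losses. It stores $N$ vectors.

**Accelerated finite-sum methods** give the best earlier guarantee that we know. Improving on Lan and Zhou (2018), Kulunchakov and Mairal (2020) obtain
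$$
O\big((N+\sqrt{N\kappa})\log(1/\epsilon)+\sigma^2/(\nu^2\epsilon)\big)
$$
when $\sigma^2$ bounds the in-cluster noise everywhere. Their method has low memory, but it chooses its clusters and periodically visits all of them. They also treat composite objectives and unequal smoothness constants, which we do not.

**Accelerated minibatch SGD** handles noise that grows away from the optimum (Woodworth and Srebro, 2021; Ilandarideva et al., 2023). It pays for the total variance.

Clusters are also used by Zhao and Zhang (2014), Hofmann et al. (2015) and Allen-Zhu et al. (2016), and by Sokolov et al. (2026) for nonconvex finite sums. The guarantees displayed above either pay for every cluster or keep the between-cluster variance. We know of no earlier result that finds the best compromise for a general distribution $p$.

We borrow several tools. The inner loop is accelerated dual averaging (Xiao, 2010; Lan, 2012) on a contracted proximal subproblem (Lan, 2016; Doikov and Nesterov, 2020). The variance is charged to a convexity gap, as in Katyusha (Allen-Zhu, 2017). The buffer-free direction combines SVRG (Johnson and Zhang, 2013) with the difference estimator of survey sampling (Särndal et al., 1992), which Pohjankukka and Heikkonen (2026) also apply to gradients. The stages in Appendix A.4 follow streaming SVRG (Frostig et al., 2015). The lower bounds use two-point testing and Nesterov's (2004) chain function, hidden by a random rotation and flat regions as in Woodworth and Srebro (2016).

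## 3 Exploiting Clusters of Unequal Frequency

**The streaming model.** There are finitely or countably many clusters. In each round the algorithm sees the labels of $B$ independent examples and picks at most $Q$ points. It receives the loss and gradient of every example at these points, and the examples are then discarded. Here $Q\ge1$ is any fixed integer. Like Discover, our buffered method uses $Q=1$.

**Gradient noise with clusters.** Write $g(x,\theta)=\nabla_\theta\ell(x,\theta)$, $g_n=\nabla F_n=\mathbb E_{\mathbb P_n}g(x,\cdot)$ and $g=\nabla F$. Define
$$
D(\theta,y)=F(\theta)-F(y)-\langle g(y),\theta-y\rangle,\qquad \Delta(\theta)=F(\theta)-F(\theta^*)=D(\theta,\theta^*),
$$
$$
\underline D(\theta)=\min\{D(\theta,\theta^*),D(\theta^*,\theta)\},\qquad s(\theta)=\sum_np_n\mathbb E_{\mathbb P_n}\|g(x,\theta)-g_n(\theta)\|^2 .
$$
Then $\sigma_{in}^2=s(\theta^*)$ and $\sigma_{bet}^2=\sum_np_n\|g_n(\theta^*)\|^2$. We make two assumptions.

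- **(A1)** Each $F_n$ is convex with $\delta$-Lipschitz gradient, $F$ is finite and $\nu$-strongly convex, and $\sigma_{bet}<\infty$.
- **(A2)** There are $\sigma,\chi\ge0$ such that $s(\theta)\le\sigma^2+\chi\nu\underline D(\theta)$ for all $\theta$.

Uniformly bounded noise is the case $\chi=0$. The next lemma covers the other usual settings. Its case (a) is the assumption used in the proofs of Tondji et al.

**Lemma 1.** *Under (A1), for all $\theta$ and $y$,*
$$
\sum_np_n\|g_n(\theta)-g_n(y)\|^2\le2\delta D(\theta,y).\tag{1}
$$
*(a) If every $g(x,\cdot)$ is $\delta$-Lipschitz, then (A2) holds with $\sigma^2=2\sigma_{in}^2$ and $\chi=4\kappa^2$.*

*(b) If every loss is also convex, one can take $\chi=4\kappa$.*

**Effective numbers of clusters.** For integers $m\ge1$, let
$$
P(m)=\sum_{n:\,p_n<1/m}p_n,\qquad r(m)=\min\Big\{P(m)^2,\frac{P(m)}m\Big\},\qquad \mathcal E(m)=r(m)+\sum_np_n^2(1-p_n)^m .
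$$
Thus $P(m)$ is the mass of the clusters expected less than once in $m$ draws. Ignoring them costs a squared bias of order $P(m)^2$, and averaging them costs a variance of order $P(m)/m$. The last sum accounts for clusters that happen not to be seen. All three functions are nonincreasing and tend to zero. Define
$$
N_{\rm stat}(\eta)=\min\{m\ge1:\mathcal E(m)\le\eta\},\qquad
N_{\rm opt}(\varkappa)=\min\{m\ge1:\ P(m)\le1/\varkappa\ \text{ or }\ m\ge\varkappa\}.
$$
The first measures the cost of estimating the mean gradient. The second measures how rare a set of clusters can be while still carrying the curvature of $F$.

## 4 Tiered Discover Algorithms

Choose $\tau\ge1$ and split the clusters into three tiers, any of which may be empty.

- The **tracked** clusters $n\in S$ must satisfy $p_n\ge1/\tau$. Their buffers $h_n$ start at zero and are refreshed.
- The **untracked** clusters $n\in U$ have fixed vectors $h_n$, only finitely many of them nonzero. By default $h_n=0$.
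- The **ignored** clusters $n\in I$ must have total mass at most $1/(96\kappa)$. They have $h_n=0$.

Let $J=\lceil2\tau/B\rceil$. An epoch performs a *refresh* at its starting point $\theta$, and then computes $J$ *directions*. We write $x^n$ for an example from cluster $n$.

**Buffered update rule.** The refresh takes $J$ rounds. The first example $x^n$ of each $n\in S$ sets $h_n\leftarrow g(x^n,\theta)$. Clusters that do not appear keep their old buffers. The direction at a point $y$ uses a fresh minibatch $\mathcal B$ and has the form used by Discover:
$$
v=\frac1B\sum_{x^n\in\mathcal B,\ n\notin I}\big(g(x^n,y)-h_n\big)+\sum_np_nh_n .
$$

**Buffer-free update rule.** Here $h_n=0$ on $U$, and we require $p_n\ge(1+\log|S|)/\tau$ on $S$. The refresh accumulates one weighted sum $\hat g$ of gradients at $\theta$.

For $J$ rounds, every example from $S$ receives weight $1/(BJ)$, and we count the number $K_n$ of examples from each $n\in S$. We then draw further minibatches until every $n\in S$ has appeared in them. The first such example of cluster $n$ receives weight $p_n-K_n/(BJ)$. The direction is
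$$
v=\frac1B\sum_{x^n\in\mathcal B}\big(\mathbf 1_{n\notin I}\,g(x^n,y)-\mathbf 1_{n\in S}\,g(x^n,\theta)\big)+\hat g .
$$
This version stores $O(1)$ vectors and $O(|S|)$ scalars.

To describe the noise, put
$$
b(y)=\sum_{n\in I}p_ng_n(y),\qquad w(y)=s(y)+\sum_{n\in U}p_n\|g_n(y)-h_n\|^2 .
$$
Let $H$ and $H'$ be the values of $\sum_{n\in S}p_n\|h_n-g_n(\theta)\|^2$ before and after the refresh. For the buffer-free rule set $H=H'=0$. Finally, let $W=w(\theta)+H/7$.

**Lemma 2 (gradient noise).** *Condition on the start of an epoch. For either rule, a direction at a point $y$ chosen before its minibatch is drawn satisfies*
$$v=g(y)-b(y)+\xi+\zeta .$$
*Here $\xi$ is determined by the refresh, and $\zeta$ has mean zero given all earlier rounds. Moreover,*
$$
\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\frac{2W}{BJ},\qquad \mathbb EH'\le W,\qquad
B\,\mathbb E\|\zeta\|^2\le\mathbb E\big[2w(y)+4\delta D(\theta,y)\big]+2W .
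$$
*A buffered epoch takes $2J$ rounds. A buffer-free epoch takes at most $4J$ rounds in expectation.*

> **Algorithm 1: Tiered Discover**
>
> Set $\theta=z=\theta_0$, $a_j=\frac{2j}{J(J+1)}$ and $A_j=\sum_{i\le j}a_i$.
>
> For each epoch, with step size $\mu$, set $\gamma=8J\mu\nu$ and $\lambda=(1-\gamma)\nu/4$.
>
> 1. Refresh at $\theta$, and set $u_0=\bar u_0=z$.
> 2. For $j=1,\dots,J$, compute the direction $v_j$ at
> $$y_j=(1-\gamma)\theta+\gamma\,\frac{A_{j-1}\bar u_{j-1}+a_ju_{j-1}}{A_j},$$
> and set
> $$u_j=\frac{\lambda(1+A_j)z+\gamma\sum_{i\le j}a_i(\nu y_i/2-v_i)}{\lambda(1+A_j)+\gamma\nu A_j/2},\qquad \bar u_j=\frac{A_{j-1}\bar u_{j-1}+a_ju_j}{A_j}.$$
> 3. Let $\hat\theta=(1-\gamma)\theta+\gamma\bar u_J$. Update $\theta\leftarrow(\theta+\hat\theta)/2$ and $z\leftarrow u_J$.
>
> Return $\theta$.

**Remark.** The midpoint in step 3 creates a convexity gap that pays for the staleness of the buffers. The buffered rule therefore never waits for a missing cluster.

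The guarantee involves $b_*=b(\theta^*)$ and
$$
V=\sigma^2+2\sum_{n\in U}p_n\|g_n(\theta^*)-h_n\|^2,\qquad \bar\chi=\chi+4\kappa\,\mathbf 1_{U\ne\emptyset},
$$
$$
T_\tau=\sqrt\kappa+\frac{\tau+\sqrt{\kappa\tau}+\bar\chi}B,\qquad \Gamma_0=3\Delta(\theta_0)+\frac1\delta\sum_{n\in S}p_n\|g_n(\theta^*)\|^2 .
$$

**Theorem 1.** *Assume (A1) and (A2), and run Algorithm 1 with either rule.*

*(a) Let $\mu\le1/(2048\,\nu T_\tau)$ be constant. After $k$ epochs, with $t=2Jk$,*
$$
\nu\,\mathbb E\|\theta-\theta^*\|^2\le2\,\mathbb E\Delta(\theta)\le(1-\mu\nu)^t\,\Gamma_0+\frac{3072\,\mu V}B+\frac{24\|b_*\|^2}\nu .
$$

*(b) For $\beta\in(0,1)$ and $M\ge1$, there is a step-size schedule, independent of $V$, $b_*$ and $\Gamma_0$, that gives*
$$
2\,\mathbb E\Delta(\theta)\le\beta\,\Gamma_0+\frac V{\nu M}+\frac{24\|b_*\|^2}\nu
$$
*with $O(BT_\tau\log(e/\beta)+M)$ examples. For the buffer-free rule this count holds in expectation.*

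If all clusters are tracked with buffers, then $\tau=1/p_{\min}$, $V=\sigma^2$ and $b_*=0$. Part (a) then has the form of the theorem of Tondji et al., with a purely in-cluster floor and the halving time stated in the introduction. Our numerical constants and prefactor are larger, and we have not optimized them.

The freedom to choose the tiers leads to the main result. Fix $p$, and consider all problems, in all finite dimensions, that satisfy (A1), (A2) and
$$
\|\theta_0-\theta^*\|\le R,\qquad \sup_n\|g_n(\theta^*)\|\le G .
$$
Let $T^*(\epsilon)$ be the least number of rounds in which some randomized algorithm, knowing these parameters, achieves $\mathbb E\|\theta-\theta^*\|^2\le\epsilon$ on every such problem.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge16$, $0<G\le\nu R$ and $0<\epsilon\le10^{-6}R^2$. Put $\eta=\nu^2\epsilon/G^2$ and*
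$$
\mathcal M(\varkappa,\eta')=\Big(B\sqrt\kappa+\chi+\sqrt{\kappa N_{\rm opt}(\varkappa)}\Big)\log\frac{R^2}\epsilon+N_{\rm stat}(\eta')+\frac{\sigma^2}{\nu^2\epsilon}.
$$
*For every cluster distribution $p$ and all $B,Q\ge1$:*

*(i)* $\ BT^*(\epsilon)\ge c\,\mathcal M(\kappa/16,\ 68\eta)$.

*(ii)* $\ BT^*(\epsilon)\le C\Big(B\sqrt\kappa+\chi+\sqrt{\kappa N_{\rm opt}(96\kappa)}+N_{\rm stat}(\eta/200)\Big)\log\dfrac{\kappa R^2}\epsilon+\dfrac{C\sigma^2}{\nu^2\epsilon}$.

*(iii) There is $\epsilon_0>0$, depending only on $B,\nu,\delta,\chi,G,R$, such that for all $\epsilon\le\epsilon_0$,*
$$
BT^*(\epsilon)\le C\,\mathcal M(96\kappa,\ \eta/200).
$$

The threshold $\epsilon_0$ does not depend on $p$. In particular, (iii) does not require the stream to be long enough to show every cluster. The buffer-free rule attains (ii), in expected cost, up to a factor $O(\log(N_{\rm stat}+N_{\rm opt}))$. If $G>\nu R$, the upper bounds hold with $R$ replaced by $G/\nu$.

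## 5 Examples

**Any distribution.** Dominated convergence gives $m\mathcal E(m)\to0$, so $N_{\rm stat}(\eta)=o(1/\eta)$. Between-cluster noise therefore disappears from the leading $1/\epsilon$ term for every $p$, including those with infinite support.

**Power laws.** Let $p_n\propto n^{-\alpha}$ with $\alpha>1$. Then $P(m)\asymp m^{-1+1/\alpha}$ and
$$\sum_np_n^2(1-p_n)^m\le\sum_n\min\{p_n^2,m^{-2}\}=O(m^{-2+1/\alpha}).$$
Hence $\mathcal E(m)\asymp m^{-2+1/\alpha}$. As $\epsilon\to0$, with constants depending only on $\alpha$,
$$
BT^*(\epsilon)\asymp\frac{\sigma^2}{\nu^2\epsilon}+\Big(\frac{G^2}{\nu^2\epsilon}\Big)^{\alpha/(2\alpha-1)} .
$$
For $\alpha=2$ the second term is $\eta^{-2/3}$. The SGD bound has $\eta^{-1}$ in its place. Discarding a tail of mass $\sqrt\eta$ and tracking the rest does no better, since the rarest remaining cluster has probability of order $\eta$.

**Many equally likely clusters.** For $p_n=1/N$ with $N\ge2$, we have $N_{\rm opt}(\varkappa)\asymp\min\{N,\varkappa\}$. Also, $N_{\rm stat}(\eta)\asymp1/\eta$ for $1/N\le\eta\le1$, and $N_{\rm stat}(\eta)\asymp N\log(e/(N\eta))$ for $\eta<1/N$. This locates the transition from the SGD rate to the finite-sum rate.

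**A fixed finite distribution.** With at least two clusters, $N_{\rm stat}(\eta)\asymp p_{\min}^{-1}\log(1/\eta)$ as $\eta\to0$. Moreover $N_{\rm opt}(\varkappa)\le\lceil1/p_{\min}\rceil$, with equality when $\varkappa p_{\min}>1$. Hence, as $\epsilon\to0$,
$$
BT^*(\epsilon)\asymp\Big(B\sqrt\kappa+\chi+\frac1{p_{\min}}+\sqrt{\frac\kappa{p_{\min}}}\Big)\log\frac{R^2}\epsilon+\frac{\sigma^2}{\nu^2\epsilon}.
$$
For uniform $p$, $B=1$ and $\chi=0$, this is the rate of Kulunchakov and Mairal, obtained without choosing the clusters.

## 6 Conclusion and Perspectives

The cost of variance reduction on a clustered stream is governed by $N_{\rm stat}$ and $N_{\rm opt}$, both of which are finite for every cluster distribution. Per-cluster buffers save one gradient evaluation per example and at most logarithmic factors.

Some limitations remain. Above $\epsilon_0$, our bounds differ by a logarithm. The two effective numbers can jump, so the constants in their arguments cannot always be moved outside. Optimality is proved for the class (A1)–(A2), which is larger than that of Tondji et al. We do not claim that the $\chi$ and $N_{\rm opt}$ terms are optimal for their subclass. Finally, the results concern a new algorithm on convex risks, and we have not tested it on deep networks.

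## Appendix A: Proofs

### A.1 Proof of Lemma 1

A convex function $\varphi$ with $\delta$-Lipschitz gradient satisfies
$$\|\nabla\varphi(\theta)-\nabla\varphi(y)\|^2\le2\delta\big(\varphi(\theta)-\varphi(y)-\langle\nabla\varphi(y),\theta-y\rangle\big)$$
(Nesterov, 2004, Theorem 2.1.5). Averaging over the $F_n$ gives (1).

Since a variance is at most the corresponding second moment,
$$s(\theta)\le2s(\theta^*)+2\,\mathbb E\|g(x,\theta)-g(x,\theta^*)\|^2,$$
where $x$ follows the mixture. In case (a), the last expectation is at most $\delta^2\|\theta-\theta^*\|^2\le2\kappa^2\nu\underline D(\theta)$. In case (b), apply the first inequality to each loss, in both orders. The expectation is then at most $2\delta\underline D(\theta)$. ∎

We record two consequences of (1). The second also uses Cauchy–Schwarz and the bound on the mass of $I$:
$$
w(y)\le V+\bar\chi\nu\underline D(y),\qquad
\|b(y)\|^2\le2\|b_*\|^2+\frac{4\delta}{96\kappa}D(\theta^*,y)=2\|b_*\|^2+\frac\nu{24}D(\theta^*,y).\tag{2}
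$$

### A.2 Proof of Lemma 2

*Buffered rule.* The conditional mean of $v$ is $g(y)-b(y)$, so $\xi=0$. A tracked cluster is missed by the refresh with probability at most $e^{-BJ/\tau}\le e^{-2}<1/7$. Otherwise its buffer is the gradient at $\theta$ of a draw from $\mathbb P_n$. Thus $\mathbb EH'\le s(\theta)+H/7\le W$.

Given the earlier rounds, $B$ times the variance of $v$ is at most the second moment of one summand. By (1), this is at most
$$
s(y)+\sum_{n\in S\cup U}p_n\|g_n(y)-h_n\|^2\le w(y)+4\delta D(\theta,y)+2H'.
$$

*Buffer-free rule.* Here $\xi=\hat g-\sum_{n\in S}p_ng_n(\theta)$. Let $\tilde h_n$ be the gradient of the example that receives weight $p_n-K_n/(BJ)$. Summing over the examples of the first $J$ rounds,
$$
\hat g=\frac1{BJ}\sum_{x^n}\mathbf 1_{n\in S}\big(g(x^n,\theta)-\tilde h_n\big)+\sum_{n\in S}p_n\tilde h_n .
$$
The $\tilde h_n$ are independent of these examples. Conditioning on them gives $\mathbb E\xi=0$ and
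$$
BJ\,\mathbb E\|\xi\|^2\le s(\theta)+\mathbb E\sum_{n\in S}p_n\|g_n(\theta)-\tilde h_n\|^2\le2s(\theta)\le2W .
$$
Splitting a summand of $v$ into its cluster mean and its fluctuation bounds its second moment by
$$
2s(y)+2s(\theta)+\sum_{n\in S}p_n\|g_n(y)-g_n(\theta)\|^2+\sum_{n\in U}p_n\|g_n(y)\|^2\le2w(y)+2W+2\delta D(\theta,y).
$$

There is no wait if $S$ is empty. Otherwise let $q=\min_{n\in S}p_n$. The wait exceeds $i$ rounds with probability at most $\min\{1,|S|e^{-iBq}\}$. Its mean is therefore at most $1+(1+\log|S|)/(Bq)\le1+\tau/B\le2J$. ∎

### A.3 Proof of Theorem 1

Put $\omega=\gamma^2/(\nu BJ)$. The step-size condition reads $\gamma\le J/(256T_\tau)$. From $J\le1+2\tau/B$ we get $J\le2T_\tau$ and $J\kappa/B\le2T_\tau^2$. Also $T_\tau\ge\sqrt\kappa$ and $T_\tau\ge\bar\chi/B$. Hence
$$
\gamma\le\frac12,\qquad \frac{2\gamma^2\delta}{J^2}\le\frac\nu{32},\qquad \omega\delta\le\frac1{128},\qquad \omega\bar\chi\nu\le\frac\gamma{256}.\tag{3}
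$$
A superscript $+$ marks values at the end of an epoch.

**Lemma 3.** *Let $Z=\|z-\theta^*\|^2$ and $\Psi=2\Delta(\theta)+\frac\nu4Z+12\omega H$. Under (3), conditionally on the start of the epoch,*
$$
\mathbb E\Psi^+\le\Big(1-\frac\gamma4\Big)\Psi+96\,\omega V+\frac{6\gamma}\nu\|b_*\|^2 .
$$

*Proof.* **Step 1: function values.** Let $d_j=u_j-u_{j-1}$ and $f(u)=F((1-\gamma)\theta+\gamma u)$. The function $f$ is convex and $\gamma^2\delta$-smooth. Its tangent at $(A_{j-1}\bar u_{j-1}+a_ju_{j-1})/A_j$ is
$$l_j(u)=F(y_j)+\langle g(y_j),(1-\gamma)\theta+\gamma u-y_j\rangle .$$
The point $\bar u_j$ differs from the point of tangency by $a_jd_j/A_j$. Smoothness and $l_j\le f$ give
$$
A_jf(\bar u_j)\le A_{j-1}f(\bar u_{j-1})+a_jl_j(u_j)+\frac{\gamma^2\delta a_j^2}{2A_j}\|d_j\|^2 .
$$
We have $a_j^2/A_j\le4/J^2$, $A_0=0$ and $A_J=1$. Moreover,
$$l_j(\theta^*)=(1-\gamma)\big(F(\theta)-D(\theta,y_j)\big)+\gamma\big(F(\theta^*)-D(\theta^*,y_j)\big).$$
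Summing over $j$ and using (3),
$$
\Delta(\hat\theta)\le(1-\gamma)\Delta(\theta)+\frac\nu{32}\sum_j\|d_j\|^2+\sum_ja_j\Big[\gamma\langle g(y_j),u_j-\theta^*\rangle-(1-\gamma)D(\theta,y_j)-\gamma D(\theta^*,y_j)\Big].\tag{4}
$$

**Step 2: dual averaging.** The point $u_j$ minimizes $\psi_j(u)=\frac\lambda2\|u-z\|^2+\sum_{i\le j}a_i\phi_i(u)$, where
$$\phi_i(u)=\gamma\langle v_i,u\rangle+\frac{\gamma\nu}4\|u-y_i\|^2+\frac\lambda2\|u-z\|^2 .$$
Strong convexity gives
$$\psi_j(u_j)\ge\psi_{j-1}(u_{j-1})+\frac\lambda2\|d_j\|^2+a_j\phi_j(u_j).$$
Since $\lambda+\gamma\nu/4=\nu/4$, we also have $\psi_J(\theta^*)=\psi_J(u_J)+\frac\nu4Z^+$. Sum over $j$ and use $\lambda\ge\nu/8$:
$$
\begin{aligned}
\gamma\sum_ja_j\langle v_j,u_j-\theta^*\rangle\le{}&\lambda Z-\frac\nu4Z^+-\frac\nu{16}\sum_j\|d_j\|^2\\
&+\sum_ja_j\Big[\frac{\gamma\nu}4\|y_j-\theta^*\|^2-\frac{\gamma\nu}4\|u_j-y_j\|^2-\frac\nu{16}\|u_j-z\|^2\Big].
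\end{aligned}\tag{5}
$$

**Step 3: the three errors.** Write $g(y_j)=v_j-\zeta_j-\xi+b(y_j)$. The point $u_{j-1}$ is known before $\zeta_j$ is drawn. Young's inequality, $a_j\le2/J$, Lemma 2 and (2) give
$$
\begin{aligned}
-\gamma a_j\mathbb E\langle\zeta_j,u_j-\theta^*\rangle&=-\gamma a_j\mathbb E\langle\zeta_j,d_j\rangle\le\frac\nu{32}\mathbb E\|d_j\|^2+16\,\omega a_jB\,\mathbb E\|\zeta_j\|^2\\
&\le\frac\nu{32}\mathbb E\|d_j\|^2+32\,\omega a_j\,\mathbb E\big[V+\bar\chi\nu D(\theta^*,y_j)+2\delta D(\theta,y_j)+W\big].
\end{aligned}
$$
The point $z$ is known before the refresh, so
$$
-\gamma\mathbb E\langle\xi,u_j-\theta^*\rangle=-\gamma\mathbb E\langle\xi,u_j-z\rangle\le\frac\nu{16}\mathbb E\|u_j-z\|^2+8\omega W .
$$
Finally, splitting $u_j-\theta^*$ at $y_j$,
$$
\gamma\langle b(y_j),u_j-\theta^*\rangle\le\frac{\gamma\nu}4\|u_j-y_j\|^2+\frac{\gamma\nu}8\|y_j-\theta^*\|^2+\frac{3\gamma}\nu\|b(y_j)\|^2 .
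$$

Insert these bounds and (5) into (4). The terms in $\|d_j\|^2$, $\|u_j-z\|^2$ and $\|u_j-y_j\|^2$ cancel. Now use (2) and $\nu\|y_j-\theta^*\|^2\le2D(\theta^*,y_j)$. The coefficients of $a_jD(\theta^*,y_j)$ and $a_jD(\theta,y_j)$ become, respectively,
$$
-\gamma+\frac{3\gamma}4+\frac\gamma8+32\omega\bar\chi\nu\qquad\text{and}\qquad-(1-\gamma)+64\omega\delta .
$$
Both are nonpositive by (3). Therefore
$$
\mathbb E\Big[\Delta(\hat\theta)+\frac\nu4Z^+\Big]\le(1-\gamma)\Big(\Delta(\theta)+\frac\nu4Z\Big)+\omega(32V+40W)+\frac{6\gamma}\nu\|b_*\|^2 .\tag{6}
$$

**Step 4: the midpoint.** Since $\theta^+=(\theta+\hat\theta)/2$,
$$
2\Delta(\theta^+)+D(\theta,\theta^+)+D(\hat\theta,\theta^+)=\Delta(\theta)+\Delta(\hat\theta).
$$
By (1) and Lemma 2, $\mathbb EH^+\le2W+4\delta\,\mathbb ED(\theta,\theta^+)$. Combine these facts with (6) and $48\omega\delta\le1$:
$$
\mathbb E\Psi^+\le(2-\gamma)\Delta(\theta)+(1-\gamma)\frac\nu4Z+\omega(32V+64W)+\frac{6\gamma}\nu\|b_*\|^2 .
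$$
By (2) and (3),
$$64\omega W\le64\omega V+\frac\gamma4\Delta(\theta)+\frac{64}7\omega H .$$
The lemma follows because $64/7\le12(1-\gamma/4)$. ∎

**Part (a).** Initially $\frac\nu4Z\le\Delta(\theta_0)/2$ and $H\le2\sum_{n\in S}p_n\|g_n(\theta^*)\|^2+4\delta\Delta(\theta_0)$. Thus $\Psi\le\Gamma_0$ by (3). Iterating Lemma 3 for $k$ epochs gives
$$
\mathbb E\Psi\le\Big(1-\frac\gamma4\Big)^k\Gamma_0+\frac{384\gamma V}{\nu BJ}+\frac{24\|b_*\|^2}\nu .\tag{7}
$$
Substitute $\gamma=8J\mu\nu$ and use $1-2J\mu\nu\le(1-\mu\nu)^{2J}$.

**Part (b).** We use the usual constant-then-decreasing schedule. Run $k$ epochs at the largest allowed value $\gamma_0=J/(256T_\tau)$. Then run $k$ epochs with $\gamma_i=8/(i+i_0)$, where $i_0=8/\gamma_0\ge16$ and $i=0,\dots,k-1$. Lowering $\gamma$ lowers $\omega$, and so does not increase $\Psi$.

Let $\Phi_i$ be the value of $\mathbb E\Psi-24\|b_*\|^2/\nu$ after $i$ epochs of the second phase. Lemma 3 gives
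$$
\Phi_{i+1}\le\Big(1-\frac2{i+i_0}\Big)\Phi_i+\frac{6144\,V}{\nu BJ(i+i_0)^2}.
$$
Multiply by $(i+i_0)(i+i_0-1)$ and sum over $i$:
$$
\Phi_k\le\min\{1,i_0/k\}\max\{\Phi_0,0\}+\frac{6144\,V}{\nu BJk}\le e^{-\gamma_0k/4}\Gamma_0+\frac{9216\,V}{\nu BJk}.
$$
The last step uses (7). Take $k=\lceil4\gamma_0^{-1}\log(1/\beta)+9216M/(BJ)\rceil$. The number of examples is $O(BJk)$, which is as claimed because $J\le2T_\tau$. ∎

### A.4 Proof of Theorem 2: upper bounds

Set
$$
\eta'=\frac\eta{200},\qquad m=N_{\rm stat}(\eta'),\qquad K=N_{\rm opt}(96\kappa),\qquad m'=\max\{m,K\},\qquad P=P(m'),
$$
$$
M_0=B\sqrt\kappa+\chi+\sqrt{\kappa K},\qquad L=\log(\kappa R^2/\epsilon).
$$
Then $r(m')\le\eta'$. Also $K\le97\kappa$, so $K=O(M_0)$. The definition of $K$ gives
$$
m'<96\kappa\quad\Longrightarrow\quad P\le P(K)\le\frac1{96\kappa}<\frac1{m'}.\tag{8}
$$

**Part (ii).** Use the buffered rule with $S=\{n:p_n\ge1/m'\}$. Call the other clusters rare.

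*Case 1: $P\ge1/m'$.* Leave the rare clusters untracked and take $\tau=m'$. By (8), $\tau\ge96\kappa$, so $BT_\tau=O(M_0+\tau)$. Since $P=\tau r(m')$, we have $V\le\sigma^2+2G^2\eta'\tau$ and $b_*=0$.

*Case 2: $P<1/m'$.* Then $P\le1/(96\kappa)$, either directly or by (8). Ignore the rare clusters and take $\tau=1/\min_{n\in S}p_n\le m'$. Now $V=\sigma^2$ and $\|b_*\|^2\le G^2P^2\le G^2\eta'$.

In this case we cannot have $K<\tau<96\kappa$. The cluster of probability $1/\tau$ would then give $P(K)>1/(96\kappa)$ with $K<96\kappa$, contradicting the definition of $K$. Hence $\sqrt{\kappa\tau}\le\sqrt{\kappa K}+\tau$, and again $BT_\tau=O(M_0+\tau)$.

In both cases $\Gamma_0\le\frac32\delta R^2+G^2/\delta\le2\delta R^2$. Apply Theorem 1(b) with $\beta=\epsilon/(6\kappa R^2)$ and $M=\tau+3\sigma^2/(\nu^2\epsilon)$. The mean squared error is at most $\epsilon/3+\epsilon/3+24\epsilon/200<\epsilon$. The number of examples is
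$$
O\Big((M_0+\tau)L+\frac{\sigma^2}{\nu^2\epsilon}\Big).\tag{9}
$$
Since $\tau\le m+K$, this proves (ii). For the buffer-free rule, keep the same tiers and replace $\tau$ by $\tau(1+\log\tau)$. This is admissible because $|S|\le\tau$.

**Part (iii).** Every smallness condition on $\epsilon$ below depends only on $B,\nu,\delta,\chi,G,R$. First require
$$
97\kappa\le(\eta')^{-1/4},\qquad L\le2\min\{\log(R^2/\epsilon),\ \log(1/\eta')\}.
$$

*Suppose that $m\le(\eta')^{-1/4}$.* Then also $m'\le(\eta')^{-1/4}$. Case 1 would give $r(m')\ge(m')^{-2}>\eta'$, so Case 2 holds. Some cluster therefore has probability $1/\tau\ge(\eta')^{1/4}$. Its term in $\mathcal E(m)\le\eta'$ shows that
$$(1-1/\tau)^m\le\sqrt{\eta'}.$$
If $\tau\ge2$, the left side is at least $4^{-m/\tau}$, so $\tau L=O(m)$. If $\tau<2$, then $\tau=O(M_0)$. In either case (9) is the required bound.

*Suppose that $m>(\eta')^{-1/4}$.* Then $m'=m$. We run nine stages, each starting from the previous output.

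A stage starting at $\theta$ first draws $\lceil m/B\rceil$ minibatches. For each cluster with $p_n\ge1/m$ that appears, it sets $h_n=g(x^n,\theta)$ from the first example. All other $h_n$ are zero. It then runs Algorithm 1 from $\theta$ with these vectors fixed, $S=\emptyset$ and $\tau=1$. In Case 2 the rare clusters are ignored. All remaining clusters are untracked.

Separating seen from unseen clusters and using (1),
$$
\mathbb E[V\mid\theta]\le\sigma^2+2s(\theta)+4\delta\Delta(\theta)+2G^2\Big(\sum_{p_n\ge1/m}p_n(1-p_n)^m+P\,\mathbf 1_{P\ge1/m}\Big).
$$
The quantity in parentheses is at most $m\mathcal E(m)\le m\eta'$. By (A2),
$$\mathbb E[V\mid\theta]\le3\sigma^2+(2\chi+4\kappa)\nu\Delta(\theta)+2G^2m\eta'.$$
As before, $\|b_*\|^2\le G^2\eta'$.

Apply Theorem 1(b), conditionally on the $h_n$, with $\beta=1/m$ and $M=m+12\sigma^2/(\nu^2\epsilon)$. The output $\theta'$ of the stage satisfies
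$$
2\,\mathbb E\Delta(\theta')\le\frac{3+2\chi+4\kappa}m\,\mathbb E\Delta(\theta)+\frac{\nu\epsilon}4+\frac{26\,\nu\epsilon}{200}.
$$
For small $\epsilon$ we have $(3+2\chi+4\kappa)/(2m)\le(\eta')^{1/8}\le1/2$. After nine stages,
$$2\,\mathbb E\Delta\le(\eta')^{9/8}\delta R^2+0.76\,\nu\epsilon ,$$
which is at most $\nu\epsilon$ for small $\epsilon$.

A stage uses $O((B\sqrt\kappa+\kappa+\chi)\log(em)+M)$ examples. Since $m>(\eta')^{-1/4}$, this is $O(M)$ for small $\epsilon$, with an absolute constant. ∎

### A.5 Proof of Theorem 2: lower bound

Take $\theta_0=0$. We need the classical chain lower bound for randomized algorithms with parallel queries of unrestricted norm. We include a proof of this form.

**Lemma 4.** *Let $\varkappa\ge16$, and let $j\ge0$ and $Q\ge1$ be integers. In some finite dimension there is a random $1$-strongly convex, $\varkappa$-smooth function $f$, with minimizer $\theta^*$ of norm $R$, that has the following property. Every randomized algorithm making at most $j$ rounds of $Q$ value and gradient queries returns a point $\theta$ with*
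$$
\mathbb E\|\theta-\theta^*\|^2\ge\frac{R^2}{400}\,e^{-8j/\sqrt\varkappa}.
$$

*Proof.* Let $\Lambda=\varkappa/16$, and define $\alpha>0$ by $2\cosh\alpha-2=1/\Lambda$. Then $\alpha\le4/\sqrt\varkappa\le1$. Put $k=j+\lceil1/\alpha\rceil$.

Draw a uniformly random orthonormal family $o_1,\dots,o_k$ in $\mathbb R^d$. Write $\theta^{(i)}=\langle o_i,\theta\rangle$ and $\theta^{(0)}=1$. For a small $\varrho>0$ let
$$
\rho(\theta)=\varrho\sqrt{1+\|\theta\|^2},\qquad \varphi_i(\theta)=\theta^{(i-1)}-\theta^{(i)}-\rho(\theta),\qquad f(\theta)=\|\theta\|^2+\Lambda\sum_{i=1}^k\big(\varphi_i(\theta)_+\big)^2 .
$$

*Curvature.* The gradient of $f$ is locally Lipschitz. Almost everywhere, its Hessian is
$$2\,\mathrm{Id}+2\Lambda\sum_{i:\,\varphi_i>0}\big(\nabla\varphi_i\nabla\varphi_i^\top+\varphi_i\nabla^2\varphi_i\big).$$
We have $\|\nabla\rho\|\le\varrho$, $\|\nabla^2\rho\|\le\varrho/\sqrt{1+\|\theta\|^2}$ and $\varphi_i\le\sqrt{2(1+\|\theta\|^2)}$. With $o_0=0$, the matrix $\sum_i(o_{i-1}-o_i)(o_{i-1}-o_i)^\top$ has norm at most $4$. The eigenvalues of the Hessian are therefore within $O(\Lambda k\varrho)$ of $[2,2+8\Lambda]$. They lie in $[1,\varkappa]$ for small $\varrho$, uniformly in $d$.

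*The minimizer.* For $\varrho=0$, substitution in the first-order conditions shows that the minimizer is $\sum_it_io_i$, where
$$
t_i=\frac{\cosh((k+\frac12-i)\alpha)}{\cosh((k+\frac12)\alpha)}\in[e^{-i\alpha},2e^{-i\alpha}].
$$
Thus $\sum_it_i^2\le2/\alpha$ and $\sum_{i>j}t_i^2\ge\alpha^{-1}e^{-2j\alpha-4}$. The ratio of the second sum to the first exceeds $e^{-8j/\sqrt\varkappa}/110$. By strong convexity, $\theta^*$ tends to $\sum_it_io_i$ as $\varrho\to0$, uniformly in $d$.

*Hiding the directions.* Run the algorithm with round $i$ answered by the function in which only the first $i$ terms of the sum are kept. Treat the output as a query in round $j+1$. A query $\theta$ in round $i$ then depends only on $o_1,\dots,o_{i-1}$ and the algorithm's randomness.

For $l\ge i$, the vector $o_l$ is conditionally uniform on a unit sphere in dimension at least $d-k$. Markov's inequality gives
$$\Pr\big(|\theta^{(l)}|>\rho(\theta)/2\big)\le\frac4{\varrho^2(d-k)}.$$
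For large $d$, with probability at least $1/2$ none of these at most $k(Qj+1)$ events occurs. The omitted terms then have zero value and gradient at every query, so the run agrees with the run on $f$.

On this event the output satisfies $|\theta^{(l)}|\le\rho(\theta)/2$ for all $l>j$. If $\|\theta\|\ge2\|\theta^*\|$, its squared error is at least $\|\theta^*\|^2$. Otherwise these coordinates tend to zero with $\varrho$, uniformly in the algorithm and in $d$. For small $\varrho$, the squared error is therefore at least $e^{-8j/\sqrt\varkappa}\|\theta^*\|^2/200$.

Fix such a $\varrho$, and then fix $d$. The norm of $\theta^*$ is deterministic by rotation invariance. Replace $f$ by $a^2f(\cdot/a)$ with $a=R/\|\theta^*\|$. ∎

Now suppose that an algorithm has error at most $\epsilon$ on the whole class after $T$ rounds, and put $M=BT$. Its error is then at most $\epsilon$ under any prior on the class. We bound $M$ below by a constant multiple of each of the five terms of $\mathcal M(\kappa/16,68\eta)$. The assumption on $\epsilon$ gives $\log(R^2/(800\epsilon))\ge\frac12\log(R^2/\epsilon)$.

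**The term $B\sqrt\kappa$.** Give every example the loss $\nu f$, with $f$ from Lemma 4 for $\varkappa=\kappa$ and $j=T$. There is no noise, and every $g_n(\theta^*)$ vanishes. The lemma yields $T\ge\frac1{16}\sqrt\kappa\log(R^2/\epsilon)$. In particular, $M\ge1$.

**The term $\sqrt{\kappa N_{\rm opt}}$.** Let $K=N_{\rm opt}(\kappa/16)$. The previous bound covers $K=1$. Otherwise $m=K-1$ satisfies $m<\kappa/16$ and $P(m)>16/\kappa$. Collect clusters with $p_n<1/m$ until their mass $q$ first reaches $16/\kappa$. Then
$$\frac{16}\kappa\le q\le\frac{16}\kappa+\frac1m\le\frac4K .$$
Give these clusters the loss $\nu f/q$, with $f$ from Lemma 4 for $\varkappa=q\kappa$ and $j=\lfloor2qM\rfloor$. Give all other clusters the zero loss. Then $F=\nu f$, each $F_n$ is convex and $\delta$-smooth, there is no in-cluster noise, and every $g_n(\theta^*)$ vanishes.

The labels are independent of $f$. By Markov's inequality, with probability at least $1/2$ at most $j$ rounds contain a selected cluster. Applying Lemma 4 conditionally on the labels gives
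$$\epsilon\ge\frac{R^2}{800}\exp\big(-16M\sqrt{q/\kappa}\big).$$
Hence $M\ge\frac1{64}\sqrt{\kappa K}\log(R^2/\epsilon)$.

The remaining instances are one-dimensional. Their bounds hold even if each sampled loss is revealed in full.

**The term $\chi$.** Let $\chi>0$, and let $\theta^*=\pm R$ with equal probabilities. In every cluster, the loss is $\frac\nu{2q}(\theta-\theta^*)^2$ with probability $q=2/(2+\chi)$, and zero otherwise. Then $F_n=\frac\nu2(\theta-\theta^*)^2$ and $s=\chi\nu\underline D$. If all sampled losses are zero, the sign of $\theta^*$ remains uniform. Thus
$$\epsilon\ge R^2(1-q)^M\ge R^2e^{-2M/\chi},$$
which gives $M\ge\frac\chi2\log(R^2/\epsilon)$.

**The term $\sigma^2/(\nu^2\epsilon)$.** In every cluster use the loss $\frac\nu2\theta^2-x\theta$, with $x\sim\mathcal N(\nu\theta^*,\sigma^2)$ and $\theta^*=\pm3\sqrt\epsilon$. Suppose that $M\le\sigma^2/(36\nu^2\epsilon)$. The two laws of the sample then have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The output has the wrong sign with probability at least $1/4$, so its error is at least $9\epsilon/4$, a contradiction.

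**The term $N_{\rm stat}$.** Give cluster $n$ the deterministic loss
$$\frac\nu2\theta^2-\frac G2X_n\theta,\qquad |X_n|\le1 .$$
With $\bar X=\sum_np_nX_n$, the minimizer is $\theta^*=G\bar X/(2\nu)$. We have $|\theta^*|\le R$ and $|g_n(\theta^*)|\le G$, so these problems belong to the class. Rescaling the output gives an estimator $\hat X$ with
$$\mathbb E(\hat X-\bar X)^2\le4\eta\tag{10}$$
under every prior on $(X_n)$. This estimator sees $X_n$ only for the sampled clusters. We use two priors.

First let the $X_n$ be independent uniform signs. The posterior variance of $\bar X$ is the sum of $p_n^2$ over the unseen clusters. Thus (10) gives
$$\sum_np_n^2(1-p_n)^M\le4\eta .\tag{11}$$

Next let $m=64M$ and $P=P(m)$. We claim that $r(m)\le64\eta$, which is clear if $P=0$. Otherwise put $a=\min\{1,(4MP)^{-1/2}\}$ and draw a uniform sign $Y$. Given $Y$, let the $X_n$ with $p_n<1/m$ be independent signs of mean $aY$. Set all other $X_n$ to zero.

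Suppose that the labels contain $k$ distinct clusters with $p_n<1/m$. The laws of their signs under $Y=1$ and $Y=-1$ have Hellinger affinity $(1-a^2)^{k/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-a^2)^k}\le a\sqrt k$. Since $\mathbb Ek\le MP$, the distance averaged over the labels is at most $1/2$. Every guess of $Y$ is then wrong with probability at least $1/4$, so
$$\mathbb E(\hat X-aPY)^2\ge\frac{a^2P^2}4 .$$
On the other hand,
$$
\mathbb E(\bar X-aPY)^2=(1-a^2)\sum_{p_n<1/m}p_n^2\le\frac{a^2P^2}{16}.
$$
Indeed, the left side is zero if $a=1$. If $a<1$, it is at most $P/m=a^2P^2/16$.

The triangle inequality in $L^2$ now gives
$$
\mathbb E(\hat X-\bar X)^2\ge\frac{a^2P^2}{16}=\frac1{16}\min\Big\{P^2,\frac P{4M}\Big\}\ge\frac{r(m)}{16}.
$$
With (10), this proves the claim. Together with (11), it gives $\mathcal E(64M)\le68\eta$. Hence $M\ge N_{\rm stat}(68\eta)/64$.

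The largest of the five terms is at least one fifth of their sum, which proves (i). ∎
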